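\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\MAE}{MAE}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Price of Scale Invariance for Linear Birth-and-Death Processes Observed Three Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The approximate maximum likelihood estimator of Long and Kimmel recovers the growth rate of a linear birth-and-death process without knowing the factor that converts readings into cell counts. In a cohort, every individual has a different factor. We determine how much accuracy any estimator must lose if it is invariant to all of these factors. We treat $M$ individuals with common rates and three visits each, whose readings carry a uniform error of less than one cell. The populations tend to infinity first, and then $M\to\infty$.

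Relative to the approximate estimator computed from the true counts, the smallest achievable worst-case inflation of the mean absolute error is $(2/\pi+o(1))\log M$. If no individual carries more than a fixed fraction $\gamma$ of the information, it is of exact order $(\log M)^{m/(2m-1)}$, where $m=\lceil1/\gamma\rceil$. Both bounds are attained by an explicit rule that selects one of the individual estimates.
\end{abstract}

\newpage

\section{Introduction}

Linear birth-death processes (LBDPs) are a standard description of an expanding clone of cells. In studies of clonal hematopoiesis, many individuals are followed, each is seen only a few times, and clone sizes are recorded through allele frequencies \cite{fabre2022}. Turning a frequency into a count requires the number of wild-type cells, which is not known.

Long and Kimmel \cite{long2025} proposed an approximate maximum likelihood estimator (MLE) of the growth rate for irregularly spaced visits. It does not change when the data are multiplied by a constant, and they recommend it for frequency data on this ground. For one individual this removes the unknown factor. For a cohort it does not, because the factor differs between individuals. Large clones are more informative than small ones, and rescaling each trajectory separately hides which clones are large. The only remaining evidence is how closely each trajectory follows an exponential curve, and three visits are the fewest that provide such evidence.

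In this paper, we find how far the approximate MLE can be improved in this setting while keeping its invariance. For $M$ individuals with common rates and three visits each, let $\Pi_\gamma(M)$ be the smallest worst-case factor by which a scale-invariant estimator inflates the mean absolute error (MAE). The reference is the approximate MLE computed from the true counts. The worst case is over all initial sizes for which no individual carries more than a fraction $\gamma$ of the information, so $\gamma=1$ is no restriction. As in \cite{long2025}, errors are evaluated in the large-population limit. Readings are accurate to within one cell. We prove that, as $M\to\infty$ with $\gamma$ fixed,
\begin{equation}\label{eq:main}
\Pi_1(M)=\Bigl(\frac2\pi+o(1)\Bigr)\log M,
\qquad
\Pi_\gamma(M)\asymp(\log M)^{m/(2m-1)},\quad m=\lceil1/\gamma\rceil .
\end{equation}
The exponent thus descends through $1,\frac23,\frac35,\frac47,\dots$ as the cohort becomes more balanced. The constant $2/\pi$ and the exponents do not depend on the rates or on the visit times.

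Section~\ref{sec:lbdp} reviews earlier work, and Section~\ref{sec:cohort} defines the price $\Pi_\gamma$. Section~\ref{sec:estimator} constructs the optimal estimator, and Section~\ref{sec:lower} gives the matching lower bounds. The Appendix contains all proofs.

\section{Linear Birth-Death Processes (LBDP)}\label{sec:lbdp}

\subsection{Definition}

An LBDP in state $n$ moves to $n+1$ at rate $\lambda n$ and to $n-1$ at rate $\mu n$, where $\lambda,\mu>0$. We write $P_{nk}(t)$ for its transition probabilities, $\alpha=\lambda-\mu$ for the growth rate and $\nu=\lambda+\mu$ for the turnover. Different ancestors have independent families. At time $t$, one family has mean $e^{\alpha t}$ and variance $\nu t^2e^{2\alpha t}/w(\alpha,t)$ \cite{kendall1948}, where
\[
w(\alpha,t)=\frac{\alpha t^2}{1-e^{-\alpha t}},\qquad w(0,t)=t .
\]

\subsection{Estimation of LBDPs}

Keiding \cite{keiding1975} treats maximum likelihood under continuous and equidistant observation. Davison, Hautphenne and Kraus \cite{davison2021} give saddlepoint and Gaussian estimators for several trajectories with unequal gaps. Long and Kimmel \cite{long2025} keep the leading term of the Gaussian score, which gives a quasi-likelihood equation \cite{wedderburn1974} in $\alpha$ alone.

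We will see that a cohort with unknown scales and $n$ visits per individual leads to a normal common-mean problem, with $n-1$ observations for each unknown variance. Earlier work on that problem falls into three cases.

\begin{itemize}
\item \textbf{Four or more visits:} The estimating equation of Bartlett \cite{bartlett1936} and Neyman and Scott \cite{neyman1948} has, under regularity conditions on the variances, asymptotic efficiency $(n-3)/(n-1)$ relative to known variances. This expression vanishes at $n=3$.
\item \textbf{Two visits:} The loss can be polynomial in $M$ \cite{chierichetti2014}. Rates that are optimal up to logarithmic factors in the subset-of-signals model are given in \cite{compton2024,han2026}.
\item \textbf{Three visits:} The closest result that we know is due to Compton and Valiant \cite[Theorem 1.3]{compton2024}. They consider isotropic normal points in the plane with a common unknown mean and unknown precisions $\tau_1\ge\dots\ge\tau_M$. With probability $1-o(1)$, their error is within a polylogarithmic factor of $(\sum_{j\ge2}\tau_j)^{-1/2}$, a benchmark that omits the best point.
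\end{itemize}

Our limit problem is that of Compton and Valiant with one coordinate of the mean known. For this problem we obtain the exact power of the logarithm, in expectation and against the full benchmark $(\sum_{j\geq1}\tau_j)^{-1/2}$. For unrestricted precisions we also obtain the leading constant.

\section{Discretely Observed Cohorts on Unknown Scales}\label{sec:cohort}

\subsection{The Approximate MLE}

Individuals $j=1,\dots,M$ carry independent LBDPs with the same rates. Individual $j$ has counts $X_{j1},X_{j2},X_{j3}$ at three visits separated by known gaps $t_{j1},t_{j2}>0$. The readings are
\[
Y_{ji}=\kappa_j\,(X_{ji}+U_{ji}),
\]
where the $\kappa_j>0$ are unknown and the $U_{ji}$ are independent uniform variables on $(0,1)$, independent of the counts. An estimator is \emph{scale-invariant} if it is a measurable function of the ratios $Y_{j,i+1}/Y_{ji}$.

The errors $U_{ji}$ are needed only for the lower bounds. Without them, the ratios would be exact fractions whose denominators reveal the size of the counts.

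Define the residuals
\[
e_{ji}(\alpha)=\frac1{t_{ji}}\left(\frac{Y_{j,i+1}}{Y_{ji}\,e^{\alpha t_{ji}}}-1\right).
\]
The approximate MLE $\hat\alpha_j$ of individual $j$ solves
\begin{equation}\label{eq:LK}
h_j(\alpha):=\sum_{i=1}^2Y_{ji}\,w(\alpha,t_{ji})\,e_{ji}(\alpha)=0 .
\end{equation}
This is equation (22) of \cite{long2025}, multiplied by $\alpha$. With $B(u)=u/(e^u-1)$, the summand equals $Y_{j,i+1}B(\alpha t_{ji})-Y_{ji}B(-\alpha t_{ji})$. Hence $h_j$ decreases strictly from $+\infty$ to $-\infty$, and the root is unique. We attach to it the standard error $\hat s_j\ge0$ given by
\begin{equation}\label{eq:se}
\hat s_j^{\,2}=\frac{\sum_iY_{ji}\,w(\hat\alpha_j,t_{ji})\,e_{ji}(\hat\alpha_j)^2}{\sum_iY_{ji}\,w(\hat\alpha_j,t_{ji})}.
\end{equation}
Both $\hat\alpha_j$ and $\hat s_j$ are scale-invariant.

Our reference estimator $\hat\alpha_{\rm pool}$ solves $\sum_jh_j(\alpha)=0$ with the true counts in place of the readings. It may be defined arbitrarily when a count is zero.

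\subsection{The Large-Population Limit}

Fix $M$, the gaps, $\nu$, and $\alpha_0\in(-\nu,\nu)$. For $x\in(0,\infty)^M$ and $\theta\in\R$, let
\[
X_{j1}=\lceil Nx_j\rceil,\qquad\alpha=\alpha_0+\theta/\sqrt N,\qquad N\to\infty .
\]
The information carried by individual $j$ is $\tau_j=\tau_{j1}+\tau_{j2}$, where
\[
\tau_{j1}=x_j\,w(\alpha_0,t_{j1})/\nu,\qquad
\tau_{j2}=x_j\,e^{\alpha_0t_{j1}}w(\alpha_0,t_{j2})/\nu .
\]
As $x$ varies, $\tau=(\tau_1,\dots,\tau_M)$ ranges over all of $(0,\infty)^M$. Put $T=\sum_j\tau_j$. The limit experiment consists of $M$ points in the complex plane,
\begin{equation}\label{eq:limit}
Z_j=\theta+\xi_j/\sqrt{\tau_j},\qquad j=1,\dots,M,
\end{equation}
where the real and imaginary parts of the $\xi_j$ are independent standard normal variables.

\begin{theorem}[Large-population limit]\label{thm:limit}
For fixed $\theta$ and $x$, as $N\to\infty$:
\begin{enumerate}
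\item[(a)] there is a one-to-one transformation $Z^N$ of the ratios, not depending on $(\theta,x)$, whose law converges in total variation to that of $Z=(Z_1,\dots,Z_M)$;
\item[(b)] the pairs $\sqrt N(\hat\alpha_j-\alpha_0,\hat s_j)$ converge jointly in distribution to $(\re Z_j,|\im Z_j|)$;
\item[(c)] $\sqrt N(\hat\alpha_{\rm pool}-\alpha)$ is asymptotically normal with mean $0$ and variance $1/T$.
\end{enumerate}
\end{theorem}

\subsection{The Price of Scale Invariance}

We use the MAE, which is the criterion of the simulations in \cite{long2025}. Its local asymptotic version for a sequence of estimators $\hat\alpha=(\hat\alpha^N)$ is
\[
\MAE(\hat\alpha,x)=\sup_{H>0}\ \sup_{\theta\in\R}\ \limsup_{N\to\infty}\ \E_{\theta,x}\min\bigl\{H,\sqrt N\,|\hat\alpha^N-\alpha|\bigr\}.
\]
By Theorem~\ref{thm:limit}(c), $\MAE(\hat\alpha_{\rm pool},x)=\sqrt{2/(\pi T)}$. For $0<\gamma\le1$ and $M\ge1/\gamma$, define
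\begin{equation}\label{eq:price}
\Pi_\gamma(M)=\inf_{\hat\alpha\ \text{scale-invariant}}\ \ \sup_{x:\ \max_j\tau_j\le\gamma T}\ \frac{\MAE(\hat\alpha,x)}{\MAE(\hat\alpha_{\rm pool},x)} .
\end{equation}
The estimators in the infimum may depend on $N$, $\alpha_0$ and $\nu$. The one that we construct uses none of them.

The two obvious uses of the approximate MLE can be arbitrarily poor, even for $M=2$. The average of the $\hat\alpha_j$ has limiting variance $M^{-2}\sum_j\tau_j^{-1}$. Pooling the readings without correcting their scales gives $\sum_j\kappa_j^2\tau_j/(\sum_j\kappa_j\tau_j)^2$. Neither quantity is bounded by a multiple of $1/T$.

\section{An Optimal Scale-Invariant Estimator}\label{sec:estimator}

\subsection{Derivation}

Throughout, $L=\log M$. Plot individual $l$ at the point $(\hat\alpha_l,\hat s_l)$. Its distance from a trial value $a$ on the horizontal axis is
\[
d_l(a)=\sqrt{(\hat\alpha_l-a)^2+\hat s_l^{\,2}} .
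\]
A large clone lands close to the axis, near the true growth rate. A small clone may also land close to the axis, by accident and in the wrong place. We therefore compare points near the axis in pairs, and let the rest of the cohort weigh in on each comparison. For two trial values at distance $D$, this is done through
\begin{equation}\label{eq:psi}
\psi_D(r)=L^{5/6}+\log\Bigl(1+\frac{MD^2}{r^2}\Bigr).
\end{equation}
The logarithm is harmonic in the plane. As a result, distant points are almost neutral on average, whatever their variances, while points near the true value favor it.

Fix an integer $m\ge1$. The estimator $\tilde\alpha_m$ is computed in three steps.

\begin{enumerate}
\item A \emph{candidate} is a pair $c=(j,J)$, where $J$ is a set of $m$ individuals and $j\in J$. Its location is $\hat\alpha_j$ and its radius is $\rho(c)=\max_{l\in J}d_l(\hat\alpha_j)$.
\item For candidates $c=(j,J)$ and $c'=(j',J')$, put $D=|\hat\alpha_j-\hat\alpha_{j'}|$ and
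\begin{equation}\label{eq:score}
W(c,c')=\rho(c)^{-(2m-1)}\prod_{l\notin J\cup J'}\psi_D\bigl(d_l(\hat\alpha_j)\bigr)\quad\text{if }0<4\rho(c)\le D,
\end{equation}
with $W(c,c')=0$ otherwise. Say that $c$ \emph{beats} $c'$ if $W(c,c')>0$ and $W(c,c')\ge W(c',c)$.
\item Let $R(c)$ be the largest distance between the location of $c$ and that of a candidate that beats $c$, or $0$ if there is none. Then $\tilde\alpha_m$ is the location of a candidate minimizing $R$. Ties are broken in a fixed order.
\end{enumerate}

Step 3 is Birg\'e's rule for turning pairwise tests into an estimator \cite{birge2006}. For $m=1$, the candidates are the individuals, the radii are the standard errors, and the computation takes $O(M^3)$ operations.

\subsection{Properties}

\begin{theorem}[Upper bounds]\label{thm:upper}
There is an absolute constant $C$ such that, for all sufficiently large $M$ and all $x$,
\[
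\frac{\MAE(\tilde\alpha_1,x)}{\MAE(\hat\alpha_{\rm pool},x)}\le\frac2\pi L+CL^{5/6}.
\]
For $0<\gamma<1$ and $m=\lceil1/\gamma\rceil$, there are $C_\gamma$ and $M_\gamma$ such that, whenever $M\ge M_\gamma$ and $\max_j\tau_j\le\gamma T$,
\[
\frac{\MAE(\tilde\alpha_m,x)}{\MAE(\hat\alpha_{\rm pool},x)}\le C_\gamma L^{m/(2m-1)}.
\]
\end{theorem}

The first bound rests on an identity that is special to three visits. Among the points \eqref{eq:limit}, the one closest to $\theta$ has exactly the law of a single point with precision $T$. In the limit, some individual estimate is therefore as accurate as the pooled estimate from the true counts. The factor $(2/\pi)\log M$ is the cost of not knowing which one it is.

\section{Lower Bounds}\label{sec:lower}

Let $G$ be a probability distribution with compact support in $(0,\infty)$. Define the planar density $p$ and its Hellinger affinity $\mathcal A$ under real shifts by
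\begin{equation}\label{eq:mixture}
p(z)=\int\frac{\tau}{2\pi}e^{-\tau|z|^2/2}\,G(d\tau),\qquad
\mathcal A(a)=\int\sqrt{p(z)\,p(z-a)}\,dz .
\end{equation}
Our hard cohorts consist of a background with informations drawn from $G$, in which a few much larger clones are hidden.

\subsection{One Hidden Clone}

\begin{theorem}[Sharp lower bound]\label{thm:sharp}
For every such $G$ and every $M\ge2$,
\begin{equation}\label{eq:finite}
\Pi_1(M)\ge2(M-1)\int_\R|a|\,p(a)\,\mathcal A(a)^{M-2}\,da .
\end{equation}
Taking $G(d\tau)\propto\tau^{-2}\log\tau\,d\tau$ on $[1,M]$ gives $\Pi_1(M)\ge(2/\pi-o(1))L$.
\end{theorem}

\subsection{Several Hidden Clones}

A rough count explains the exponents. With the above $G$, the background locates $\theta$ only to within $\delta\approx(ML)^{-1/2}$, and its points have intensity of order $ML^2$ near $\theta$. In this window, the expected number of accidental clusters of $m$ points with radius $\sigma$, centered on the axis, is about $(\delta/\sigma)(ML^2\sigma^2)^m$. A true cluster can hide until this number falls to one, which happens when $\delta/\sigma\approx L^{m/(2m-1)}$.

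\begin{theorem}[Lower bound for balanced cohorts]\label{thm:balanced}
For every $m\ge1$ there is $b_m>0$ with the following property for all sufficiently large $M$. For every estimator $\hat\theta$ in the experiment \eqref{eq:limit}, there are $\theta$ and $\tau$ with $\max_j\tau_j\le T/m$ such that
\[
\PP\Bigl(\sqrt T\,|\hat\theta-\theta|\ge b_mL^{m/(2m-1)}\Bigr)\ge\frac3{10}.
\]
Moreover, $\Pi_\gamma(M)\ge\frac3{10}b_mL^{m/(2m-1)}$ for all $\gamma\ge1/m$.
\end{theorem}

The loss is therefore not an effect of rare events alone. The case $m=2$ also applies to the problem of Compton and Valiant, since omitting the best point then changes $T$ by at most a factor of two. It shows that the polylogarithmic factor in their theorem must be at least of order $(\log M)^{2/3}$.

\begin{corollary}[The price of scale invariance]
For three visits per individual and fixed $\gamma\in(0,1]$, the price \eqref{eq:price} satisfies \eqref{eq:main}. The implied constants depend only on $\gamma$.
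\end{corollary}

This follows by combining Theorems~\ref{thm:upper}, \ref{thm:sharp} and~\ref{thm:balanced}.

\section{Discussion}

With three visits per individual, no scale-invariant estimator stays within a constant factor of the approximate MLE computed from true counts, uniformly over cohorts. The unavoidable loss is only logarithmic, however, whereas averaging or pooling can lose an arbitrary factor. Moreover, the individual approximate MLEs and their standard errors suffice to attain the optimal constant. A scale-invariant use of the exact or saddlepoint likelihood cannot improve it.

These conclusions have limits. They are worst-case statements, in which populations grow before the cohort does. The error terms decay slowly in $M$, and we make no claim about numerical performance at practical cohort sizes. Sequencing noise and differences in growth rate between individuals are not modeled. For $\gamma<1$, we have determined the order of the price but not its constant.

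\newpage

\section{Appendix}

\subsection{Proof for Theorem \ref{thm:limit}}

Let $\phi$ be the standard normal density, and let $s_n^2=n\nu t^2e^{2\alpha t}/w(\alpha,t)$. For fixed $t$, the lattice local limit theorem \cite[Chapter VII]{petrov1975} gives
\begin{equation}\label{eq:llt}
\sup_k\Bigl|s_nP_{nk}(t)-\phi\Bigl(\frac{k-ne^{\alpha t}}{s_n}\Bigr)\Bigr|\longrightarrow0\qquad(n\to\infty).
\end{equation}
The convergence is uniform for $\alpha$ near $\alpha_0$. Indeed, the size of one family has bounded third moment there, and $P_{10}(t)P_{11}(t)$ is bounded below. Its characteristic function $\chi$ satisfies $|\chi(u)|^2\le1-2P_{10}(t)P_{11}(t)(1-\cos u)$. The rescaled Fourier inversion integral thus has a Gaussian dominating function that does not depend on $\alpha$.

\paragraph{Part (a).} Put
\[
V_{ji}=\sqrt N\Bigl(\frac1{t_{ji}}\log\frac{Y_{j,i+1}}{Y_{ji}}-\alpha_0\Bigr),\qquad i=1,2.
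\]
Condition on $U_{j1}$. For $(v_1,v_2)\in\R^2$, let $y_1=X_{j1}+U_{j1}$ and $y_{i+1}=y_i\exp\{t_{ji}(\alpha_0+v_i/\sqrt N)\}$. The density of $(V_{j1},V_{j2})$ at $(v_1,v_2)$ is
\[
\prod_{i=1}^2\frac{t_{ji}\,y_{i+1}}{\sqrt N}\,P_{\lfloor y_i\rfloor,\lfloor y_{i+1}\rfloor}(t_{ji}).
\]
We have $\lfloor y_{i+1}\rfloor-\lfloor y_i\rfloor e^{\alpha t_{ji}}=y_ie^{\alpha t_{ji}}t_{ji}(v_i-\theta)/\sqrt N+O(1)$. By \eqref{eq:llt}, the density converges to $\prod_i\sqrt{\tau_{ji}}\,\phi(\sqrt{\tau_{ji}}(v_i-\theta))$. Scheff\'e's lemma gives convergence in total variation, and this is preserved on averaging over $U_{j1}$ and taking the product over $j$.

The weights $\omega_{ji}=\tau_{ji}/\tau_j$ do not depend on $(\theta,x)$. Set
\[
Z_j^N=\omega_{j1}V_{j1}+\omega_{j2}V_{j2}+\mathrm i\sqrt{\omega_{j1}\omega_{j2}}\,(V_{j1}-V_{j2}).
\]
In the limit, the real and imaginary parts are uncorrelated, with means $\theta$ and $0$ and common variance $1/\tau_j$. This proves (a).

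\paragraph{Parts (b) and (c).} Uniformly for bounded $u$, we have $\sqrt N\,e_{ji}(\alpha_0+u/\sqrt N)=V_{ji}-u+o_P(1)$. Therefore
\[
\frac{h_j(\alpha_0+u/\sqrt N)}{\kappa_j\nu\sqrt N}=\tau_j(\re Z_j^N-u)+o_P(1).
\]
Since $h_j$ is decreasing, $\sqrt N(\hat\alpha_j-\alpha_0)=\re Z_j^N+o_P(1)$. Substitution in \eqref{eq:se} gives
\[
N\hat s_j^{\,2}=\sum_i\omega_{ji}(V_{ji}-\re Z_j^N)^2+o_P(1)=(\im Z_j^N)^2+o_P(1),
\]
which proves (b). Replacing readings by counts changes $V_{ji}$ by $o_P(1)$. Summing the expansions over $j$ then gives $\sqrt N(\hat\alpha_{\rm pool}-\alpha_0)=T^{-1}\sum_j\tau_j\re Z_j^N+o_P(1)$, which proves (c). \qed

\subsection{Proof for Theorem \ref{thm:upper}}

\subsubsection{The contribution of one point to a comparison}

\begin{lemma}\label{lem:one}
There is an absolute constant $C$ such that the following holds for all sufficiently large $M$, with $\eta=(1-CL^{-1/6})/L$. Let $r_0>0$, let $a_0,a$ be real with $|a_0|\le r_0$ and $|a|\ge\sqrt L\,r_0$, and put $D=|a-a_0|$. Let $Z$ be a random point of $\{|z|>r_0\}$ whose density is a nonincreasing function of $|z|$ there, and put $q=\PP(|Z|<|a|)$. Then
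\[
\E\,\frac{\psi_D(|Z-a|)}{\psi_D(|Z-a_0|)}\le1+\frac{C}{L^{5/6}M}-\eta q .
\]
\end{lemma}

\begin{proof}
Write $b=L^{5/6}$, and note that $|a|/2\le D\le2|a|$. We first condition on $|Z|=r$, and write $\E_r$ and $\|\cdot\|$ for the mean and the $L^2$ norm over the uniform angle. Put
\[
\psi=\psi_D(r),\quad\Delta=\psi_D(|Z-a|)-\psi,\quad\Delta_0=\psi_D(|Z-a_0|)-\psi,\quad g=\log^+(a^2/r^2).
\]
Since $\psi+\Delta_0\ge b$,
\begin{equation}\label{eq:expand}
\frac{\psi+\Delta}{\psi+\Delta_0}
=1+\frac{\Delta-\Delta_0}{\psi}+\frac{\Delta_0(\Delta_0-\Delta)}{\psi(\psi+\Delta_0)}
\le1+\frac{\Delta-\Delta_0}{\psi}+\frac{|\Delta_0|(|\Delta_0|+|\Delta|)}{b\psi}.
\end{equation}

\emph{The linear term.} We have $\psi_D(|z|)=b+\log(|z|^2+MD^2)-\log|z|^2$. The circle mean of the logarithm is $\E_r\log|Z-a|^2=\log r^2+g$. By concavity,
\[
\E_r\log(|Z-a|^2+MD^2)\le\log(r^2+a^2+MD^2)\le\log(r^2+MD^2)+4/M .
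\]
Hence $\E_r\Delta\le-g+4/M$.

By rotation, $\E_r\psi_D(|Z-a_0|)$ is the mean of $\psi_D(|z|)$ over the circle with center $r$ and radius $|a_0|<r$. This function is subharmonic away from $0$, so $\E_r\Delta_0\ge0$.

\emph{The quadratic term.} The function $\psi_D(r)$ is $1$-Lipschitz in $\log r^2$. For $0\le u\le1$, Parseval's identity gives
\[
\bigl\|\log|1-uZ/r|\bigr\|^2=\tfrac12\sum_{k\ge1}u^{2k}/k^2\le u^2 .
\]
It follows that $\|\Delta_0\|\le2r_0/r$. Likewise $\|\Delta\|\le2|a|/r$ if $r\ge|a|$, and $\|\Delta\|\le g+2$ if $r<|a|$. In the latter case we also have $L\le\psi\le L+2b+g$. By the Cauchy--Schwarz inequality, \eqref{eq:expand} yields
\begin{equation}\label{eq:cases}
\E_r\frac{\psi+\Delta}{\psi+\Delta_0}\le1+\frac4{bM}+
\begin{cases}
8L^{-13/6}\,a^2/r^2,&r\ge|a|,\\[4pt]
\dfrac8{bL}-\Bigl(1-\dfrac2b\Bigr)\dfrac{g}{L+2b+g},&r<|a|.
\end{cases}
\end{equation}

\emph{Averaging over the radius.} The variable $v=|Z|^2/a^2$ has a nonincreasing density on $(v_0,\infty)$, where $v_0=r_0^2/a^2\le1/L$, and $\PP(v<1)=q$. On $(1,\infty)$ this density is at most $2q$. Splitting at $v=M$ gives
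\[
\E[v^{-1};\,v\ge1]\le2qL+1/M .
\]
On $(v_0,1)$, both the density and $g/(L+2b+g)$ are nonincreasing in $v$. Chebyshev's integral inequality gives
\[
\E\Bigl[\frac{g}{L+2b+g};\,v<1\Bigr]\ge q\int_{1/L}^1\frac{\log(1/v)}{L+2b+\log L}\,dv=\frac qL\bigl(1-O(L^{-1/6})\bigr).
\]
Inserting these two estimates in \eqref{eq:cases} proves the lemma.
\end{proof}

\subsubsection{Passage to the limit experiment}

The rule defining $\tilde\alpha_m$ commutes with a common translation of the $\hat\alpha_j$, and with a common positive rescaling of the pairs $(\hat\alpha_j,\hat s_j)$. It is also continuous at Lebesgue-almost every input, for the following reasons.

If both scores in a comparison are positive, then $J\cap J'=\emptyset$. The standard errors of the members of $J$ then enter that comparison only through $\rho(c)$. So equality of two positive scores is a null event, as is $4\rho(c)=D$. Also, distinct pairs of individuals have distinct nonzero distances $D$ almost everywhere. Outside these null sets, the selected candidate is locally constant.

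By Theorem~\ref{thm:limit}(b), we therefore have $\MAE(\tilde\alpha_m,x)=\E|\tilde\theta|$, where $\tilde\theta$ is the same rule applied to $(\re Z_j,|\im Z_j|)$ with $\theta=0$. From now on, $A_j=\re Z_j$ and $d_l(a)=|Z_l-a|$.

\subsubsection{Comparison with the closest points}

Let $J_0$ index the $m$ points closest to $0$, let $j_0$ index the closest one, and put $r_0=\max_{l\in J_0}|Z_l|$. The candidate $c_0=(j_0,J_0)$ has a location $a_0$ with $|a_0|\le r_0$, and a radius $\rho_0\le2r_0$.

Let $\tilde c$ be the selected candidate and $D=|\tilde\theta-a_0|$. If $D\ge4\rho_0$, then $W(c_0,\tilde c)>0$, so one of the two candidates beats the other. If $\tilde c$ beats $c_0$, then $D\le R(c_0)$. If $c_0$ beats $\tilde c$, then $D\le R(\tilde c)\le R(c_0)$. In all cases, $D\le\max\{4\rho_0,R(c_0)\}$. For large $M$ and any $y\ge\sqrt L\,r_0$, it follows that
\begin{equation}\label{eq:split}
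|\tilde\theta|\le2y+\Sigma,\qquad
\Sigma=\sum_{c=(j,J)}|A_j-a_0|\,\mathbf 1\{|A_j|>y,\ c\text{ beats }c_0\}.
\end{equation}

Condition on $J_0$ and its points, and denote the conditional expectation by $\E_0$. We will take $y$ to be a multiple of $r_0$. The other points are conditionally independent, with nonincreasing radial densities $f_l(|z|)$ on $\{|z|>r_0\}$. Let $q_l(r)$ be the conditional probability that $|Z_l|<r$, and put
\[
Q(r)=\sum_{l\notin J_0}q_l(r),\qquad\text{so that}\qquad Q'(r)=2\pi r\sum_{l\notin J_0}f_l(r).
\]

A candidate that contributes to $\Sigma$ has $\rho(c)\le|A_j-a_0|/4\le|A_j|/2$. All its points then have modulus at least $|A_j|/2>r_0$, so $J\cap J_0=\emptyset$. Fix a pair $(j,J)$ with $J\cap J_0=\emptyset$, and define
\[
\Lambda(a)=\prod_{l\notin J\cup J_0}\frac{\psi_{|a-a_0|}(|Z_l-a|)}{\psi_{|a-a_0|}(|Z_l-a_0|)},\qquad
s(a)=\rho_0\,\Lambda(a)^{1/(2m-1)} .
\]
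These functions do not involve the points of $J$. By Lemma~\ref{lem:one} and independence, for $|a|>y$,
\begin{equation}\label{eq:Lambda}
\E_0\Lambda(a)\le\exp\bigl\{CL^{-5/6}+m\eta-\eta Q(|a|)\bigr\}.
\end{equation}

Suppose that $A_j=a$ and that $c$ beats $c_0$. By \eqref{eq:score}, $\rho(c)\le s(a)$. Thus $|\im Z_j|\le s(a)$, and on this segment the density of $Z_j$ is at most $f_j(|a|)$. Each other point $Z_l$ of $J$ lies within $\min\{s(a),|a|/2\}$ of $a$. Given the points outside $J$, this has probability at most
\[
\pi s(a)^2f_l(|a|/2)\le8s(a)^2q_l(|a|)/a^2,
\]
because $q_l(|a|)\ge\pi(a^2/4-r_0^2)f_l(|a|/2)$. The powers of $s(a)$ multiply to $\rho_0^{2m-1}\Lambda(a)$. The contribution of $(j,J)$ to $\E_0\Sigma$ is therefore at most
\[
(1+L^{-1/2})\,\rho_0^{2m-1}\int_{|a|>y}2|a|f_j(|a|)\,\E_0\Lambda(a)\prod_{l\in J\setminus\{j\}}\frac{8q_l(|a|)}{y^2}\,da .
\]
Now apply \eqref{eq:Lambda} and sum over $(j,J)$. For each $j$, the products of the $q_l$ sum to at most $Q^{m-1}/(m-1)!$. Also $\sum_j2rf_j(r)=Q'(r)/\pi$, and the two signs of $a$ give the same bound. Since
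\[
\int_y^\infty\frac{Q(r)^{m-1}}{(m-1)!}\,e^{-\eta Q(r)}Q'(r)\,dr\le\eta^{-m},
\]
we obtain
\begin{equation}\label{eq:master}
\E_0\Sigma\le\bigl(1+O_m(L^{-1/6})\bigr)\,\frac2\pi\,\rho_0^{2m-1}\Bigl(\frac8{y^2}\Bigr)^{m-1}L^m .
\end{equation}

\subsubsection{Conclusion}

The variables $|Z_j|^2$ are independent exponentials with rates $\tau_j/2$. The angles are uniform and independent of the radii.

For $m=1$, the variable $r_0^2$ is exponential with rate $T/2$, so $Z_{j_0}$ has the law of $\xi_1/\sqrt T$. Hence
\[
\E\rho_0=\E|\im Z_{j_0}|=\sqrt{2/(\pi T)},\qquad\E r_0\le\sqrt{2/T}.
\]
Taking $y=\sqrt L\,r_0$ in \eqref{eq:split} and \eqref{eq:master} proves the first bound.

For $m=\lceil1/\gamma\rceil\ge2$, take $y=L^{m/(2m-1)}r_0$. Since $\rho_0\le2r_0$, we get $\E_0|\tilde\theta|=O_m(L^{m/(2m-1)}r_0)$. Removing at most $m-1$ points leaves total precision at least $(1-(m-1)\gamma)T>0$. By lack of memory, each of the first $m$ spacings of the ordered $|Z_j|^2$ has mean at most $2/[(1-(m-1)\gamma)T]$. Thus $\E r_0=O_\gamma(T^{-1/2})$, which proves the second bound. \qed

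\subsection{Two Lemmas for the Lower Bounds}

\begin{lemma}\label{lem:bayes}
Consider a prior on $(\theta,\tau)$ under which $T$ is bounded and $\max_j\tau_j\le\gamma T$. For every $H>0$,
\[
\sqrt{2/\pi}\;\Pi_\gamma(M)\ge\inf_{\hat\theta}\E\bigl[\sqrt T\min\{H,|\hat\theta(Z)-\theta|\}\bigr],
\]
where the expectation is over the prior and the experiment \eqref{eq:limit}.
\end{lemma}

\begin{proof}
For a scale-invariant sequence, write $\sqrt N(\hat\alpha^N-\alpha_0)=\hat\theta_N(Z^N)$. The loss is bounded, so the reverse Fatou lemma gives
\[
\sup_{x:\ \max_j\tau_j\le\gamma T}\sqrt T\MAE(\hat\alpha,x)\ge\limsup_N\E\bigl[\sqrt T\min\{H,|\hat\theta_N(Z^N)-\theta|\}\bigr].
\]
By Theorem~\ref{thm:limit}(a) and dominated convergence, replacing $Z^N$ by $Z$ changes the expectation by $o(1)$.
\end{proof}

The next mixture has a high peak but little Fisher information. Its square root imitates the truncated logarithm used by Moser \cite{moser1971}.

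\begin{lemma}\label{lem:mixture}
Let $G(d\tau)=\zeta\,\tau^{-2}\log\tau\,d\tau$ on $[1,M]$, where $\zeta^{-1}=1-(1+L)/M$. Then
\[
p(z)\ge\frac{L^2}{4\pi}e^{-M|z|^2/2},\qquad1-\mathcal A(a)\le\frac{\zeta La^2}4 .
\]
\end{lemma}

\begin{proof}
The first bound holds because $p(0)=\zeta L^2/(4\pi)$ and $\tau\le M$.

For the second, put $v=\log(2/|z|^2)$. Then $p(z)=\zeta F(v)/(2\pi)$, where
\[
F(v)=\int_0^Lu\exp(-e^{u-v})\,du=\E F_0(v+\Gamma),\qquad F_0(v)=\tfrac12\min\{v_+,L\}^2,
\]
and $\Gamma$ is the logarithm of a standard exponential variable. We have $(F_0')^2=2F_0\mathbf 1_{(0,L)}$ almost everywhere. The Cauchy--Schwarz inequality therefore gives $F'(v)^2/F(v)\le2\PP(0<v+\Gamma<L)$. In polar coordinates, the Fisher information of $p$ for real shifts is
\[
I=\frac12\int\frac{|\nabla p|^2}{p}\,dz=\zeta\int_\R\frac{F'(v)^2}{F(v)}\,dv\le2\zeta L .
\]
Finally, $1-\mathcal A(a)=\frac12\int(\sqrt{p(z)}-\sqrt{p(z-a)})^2\,dz\le a^2I/8$.
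\end{proof}

\subsection{Proof for Theorem \ref{thm:sharp}}

\paragraph{The prior.} Fix $K,H,\ell,\varepsilon>0$. Draw $\theta$ uniformly from $[-K,K]$ and an index $j^*$ uniformly from $\{1,\dots,M\}$. Draw a signed number $\sigma$ with density $1/(2\ell|\sigma|)$ on
\[
S_\varepsilon=\{\sigma:\ \varepsilon e^{-\ell}\le|\sigma|\le\varepsilon\}.
\]
Put $\tau_{j^*}=\sigma^{-2}$ and draw the other $\tau_j$ from $G$. All draws are independent. Then $T$ is bounded and $\sqrt T\ge1/|\sigma|$. By symmetry we may write $Z_{j^*}=\theta+\sigma\xi$, where $\xi$ is an independent standard normal point in the plane.

\paragraph{Two competing explanations.} Condition on $\xi$. Every point has a unique representation $z_j=\theta_j+\sigma_j\xi$ with $\theta_j,\sigma_j$ real, and $dz_j=|\im\xi|\,d\theta_j\,d\sigma_j$. Call the point \emph{low} if $\sigma_j\in S_\varepsilon$. We keep only the data sets with exactly two low points. These form $\binom M2$ disjoint events, and the bound below is the same for each.

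Suppose that the low points are $z_1$ and $z_2$, with $\theta_1,\theta_2\in[-K,K]$. Write $z'=(z_3,\dots,z_M)$ and $p_\theta(z')=\prod_{l\ge3}p(z_l-\theta)$. The same data arise from $(j^*,\theta)=(1,\theta_1)$ and from $(j^*,\theta)=(2,\theta_2)$. After multiplication by the weight $1/|\sigma|$, the densities of these two explanations with respect to $d\theta_1\,d\theta_2\,d\sigma_1\,d\sigma_2\,dz'$ are $|\im\xi|/(4KM\ell)$ times
\[
g_1=\sigma_1^{-2}\,p(z_2-\theta_1)\,p_{\theta_1}(z')\qquad\text{and}\qquad
g_2=\sigma_2^{-2}\,p(z_1-\theta_2)\,p_{\theta_2}(z'),
\]
respectively. For any estimate, the two truncated losses sum to at least $\min\{H,|\theta_1-\theta_2|\}$. The Bayes risk in Lemma~\ref{lem:bayes} is thus at least
\[
\frac{M-1}{8K\ell}\,\E\Bigl[|\im\xi|\int\min\{H,|\theta_1-\theta_2|\}\min\{g_1,g_2\}\,d\theta_1\,d\theta_2\,d\sigma_1\,d\sigma_2\,dz'\Bigr],
\]
where $\theta_i\in[-K,K]$, $\sigma_i\in S_\varepsilon$, and $z'$ has no low point.

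\paragraph{Passage to the limit.} Substitute $\sigma_i=\pm\varepsilon u_i$, with four choices of signs. The powers of $\varepsilon$ cancel. As $\varepsilon\to0$, both $p(z_2-\theta_1)$ and $p(z_1-\theta_2)$ tend to $p(\theta_1-\theta_2)$, and almost every $z'$ eventually has no low point. Since $\E|\im\xi|=\sqrt{2/\pi}$, Fatou's lemma and Lemma~\ref{lem:bayes} give
\begin{equation}\label{eq:prelimit}
\Pi_1(M)\ge\frac{M-1}{2K}\int\min\{H,|\theta_1-\theta_2|\}\,p(\theta_1-\theta_2)\,
\Phi_\ell\bigl(p_{\theta_1}(z'),p_{\theta_2}(z')\bigr)\,d\theta_1\,d\theta_2\,dz',
\end{equation}
where $z'$ is now unrestricted and
\begin{align*}
\Phi_\ell(y_1,y_2)&=\frac1\ell\iint_{[e^{-\ell},1]^2}\min\Bigl\{\frac{y_1}{u_1^2},\frac{y_2}{u_2^2}\Bigr\}\,du_1\,du_2\\
&=\int_0^\infty\Bigl(1-\frac{|\log v|}\ell\Bigr)_+\min\Bigl\{y_1,\frac{y_2}{v^2}\Bigr\}\,dv .
\end{align*}
The second line follows from the substitution $u_2=vu_1$. As $\ell\to\infty$, $\Phi_\ell(y_1,y_2)$ increases to $2\sqrt{y_1y_2}$. The integral over $z'$ in \eqref{eq:prelimit} then becomes $2\mathcal A(\theta_1-\theta_2)^{M-2}$. Letting $K\to\infty$ and $H\to\infty$ proves \eqref{eq:finite} by monotone convergence.

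\paragraph{The constant.} Take $G$ from Lemma~\ref{lem:mixture} and substitute $a=v/\sqrt{ML}$ in \eqref{eq:finite}. This gives
\[
\frac{\Pi_1(M)}{L}\ge\frac{M-1}{2\pi M}\int_\R|v|\,e^{-v^2/(2L)}\Bigl(1-\frac{\zeta v^2}{4M}\Bigr)_+^{M-2}dv .
\]
By Fatou's lemma, the lower limit of the right side is at least $\frac1{2\pi}\int_\R|v|e^{-v^2/4}\,dv=2/\pi$. \qed

\subsection{Proof for Theorem \ref{thm:balanced}}

We use the second-moment method for mixtures \cite{ingster2003}. Take $G$ from Lemma~\ref{lem:mixture}. For a constant $\varepsilon>0$, to be chosen depending only on $m$, put
\[
\delta=\frac1{20\sqrt{ML}},\qquad\beta=\varepsilon L^{1/(2m-1)},\qquad\sigma^{-2}=\beta ML^2 .
\]
Let $M$ be large enough that $\beta\ge1$ and $\zeta\le2$.

\paragraph{The prior.} Fix $m$ disjoint groups of $n=\lfloor M/m\rfloor$ individuals. In each group, choose one member uniformly and give it precision $\sigma^{-2}$. Draw all other precisions independently from $G$. Since $\sigma^{-2}\ge M$, the largest precision occurs at least $m$ times, so $\max_j\tau_j\le T/m$. Choose a fair sign, and draw $\theta$ uniformly from $\pm[\delta,2\delta]$ accordingly. Let $\PP_\pm$ be the law of $Z$ given the sign.

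\paragraph{Recentering the background.} Define $\PP'_\pm$ in the same way, except that the points not chosen are centered at $0$. For two laws with affinity $A$, the total variation distance is at most $\sqrt{1-A^2}$. By convexity and Lemma~\ref{lem:mixture},
\[
\TV(\PP_\pm,\PP'_\pm)\le\sup_{|\theta|\le2\delta}\sqrt{1-\mathcal A(\theta)^{2M}}\le\sqrt{2\zeta ML\delta^2}\le\frac1{10}.
\]

\paragraph{Hiding the cluster.} Let $\varphi_\sigma$ be the density of $\sigma\xi_1$. The density of $\PP'_\pm$ relative to $p^{\otimes M}$ is
\[
\E_\theta\prod_{\text{groups}}\ \frac1n\sum_{j\in\text{group}}\frac{\varphi_\sigma(z_j-\theta)}{p(z_j)} .
\]
Let $\theta,\theta'$ be independent and uniform on the same interval. Squaring and integrating gives
\[
1+\chi^2(\PP'_\pm\,\|\,p^{\otimes M})=\E\Bigl(1+\frac{k(\theta,\theta')-1}{n}\Bigr)^m,\qquad
k(\theta,\theta')=\int\frac{\varphi_\sigma(z-\theta)\varphi_\sigma(z-\theta')}{p(z)}\,dz .
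\]
Put $u=\exp\{-(\theta-\theta')^2/(4\sigma^2)\}$ and $\bar\theta=(\theta+\theta')/2$. The numerator in $k$ equals $u\,\varphi_{\sigma/\sqrt2}(z-\bar\theta)/(4\pi\sigma^2)$. Since $M\delta^2\to0$ and $M\sigma^2\to0$, Lemma~\ref{lem:mixture} gives, for large $M$,
\[
k(\theta,\theta')\le\frac{u}{L^2\sigma^2}\int e^{M|z|^2/2}\,\varphi_{\sigma/\sqrt2}(z-\bar\theta)\,dz\le2\beta Mu .
\]
Hence $k/n\le4m\beta u$. Convexity in $u\in[0,1]$ gives $(1+4m\beta u)^m-1\le(5m\beta)^mu$. Moreover, $\E u\le2\sqrt\pi\,\sigma/\delta$ and $\delta/\sigma=\sqrt{\beta L}/20$. Therefore
\[
\chi^2(\PP'_\pm\,\|\,p^{\otimes M})\le40\sqrt\pi\,(5m)^m\beta^{m-1/2}L^{-1/2}=40\sqrt\pi\,(5m)^m\varepsilon^{m-1/2}.
\]
Choose $\varepsilon$ so that the right side is $1/25$. Then $\TV(\PP'_\pm,p^{\otimes M})\le\frac12\sqrt{1/25}=1/10$.

\paragraph{Conclusion.} By the triangle inequality, $\TV(\PP_+,\PP_-)\le2/5$. Under the prior, any estimator therefore fails to have the sign of $\theta$ with probability at least $3/10$. On that event $|\hat\theta-\theta|\ge\delta$, and
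\[
\sqrt T\,\delta\ge\frac\delta\sigma=\frac{\sqrt\varepsilon}{20}\,L^{m/(2m-1)} .
\]
This proves the first statement with $b_m=\sqrt\varepsilon/20$. The second follows from Lemma~\ref{lem:bayes} with $H=\delta$. \qed

\end{document}
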